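\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}

\title{The Price of Convex Constraints in Adversarial Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that class manifolds in $\R^d$ lie at $\ell_p$ distance at least $2r$ from one another, and that the training set is a $\delta$-cover of them. Khoury and Hadfield-Menell showed that training in norm balls guarantees a robust radius of $r-\delta$, while Voronoi cells guarantee $r-\delta/2$. For $p\ne2$, however, Voronoi cells need not be convex. For every $p$ we determine the best radius $\rho_p$ that one convex constraint set per sample can guarantee in high dimension. The guarantee is taken in the worst case over all manifolds consistent with the sample, with no assumption of bounded curvature or connectedness. For $p\in\{1,\infty\}$ the answer is $r-\delta$, already in dimension five, so no convex constraint improves on the norm ball. For $1<p<\infty$, explicit polyhedra attain $\rho_p>r-\delta$, and they match Voronoi cells exactly when $\delta/2r$ is at most a constant $\kappa_p$ that we characterize. Any fixed radius above $\rho_p$ requires $\Omega(d)$ convex sets per sample. It requires $2^{\Omega(d)}$ if each perturbation ball must lie in a single set, provided, when $p=\infty$, that the radius exceeds $r/3$.

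\textbf{keywords:} adversarial training, Voronoi diagrams, convexity, sampling conditions, lower bounds
\end{abstract}

\section{Introduction}
Adversarial training attaches a constraint set to each training sample and asks the model to be correct throughout that set \citep{Goodfellow15,Madry18}. The usual choice is a norm ball. \citet{Khoury19} proposed the Voronoi cell instead, and supported the proposal with a sampling theorem. If the classes are $2r$ apart, then balls give robustness at radius $\epsilon$ from a $\delta$-cover with $\delta<r-\epsilon$, whereas Voronoi cells need only $\delta<2(r-\epsilon)$. On a $k$-dimensional manifold, doubling a small $\delta$ divides the size of a cover by about $2^k$.

This gain has a cost. Balls are convex, so the adversary can search them by projected gradient descent. Voronoi cells are convex for $p=2$ but not for general $p$, and Khoury and Hadfield-Menell therefore use a heuristic search. The difficulty arises in particular for $\ell_\infty$, the norm of their MNIST results. One would like a constraint that is convex, like a ball, and has the sampling guarantee of a Voronoi cell.

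In this paper we determine when such a constraint exists. We keep the hypotheses of the sampling theorem: the learner knows only that the classes are separated and that the training set covers them. Our lower bounds concern this worst-case guarantee, and they allow the convex sets to depend on the whole training set in any way.

We make four contributions. First, we show that for $p\in\{1,\infty\}$ and $d\ge5$, no choice of one convex set per sample guarantees more than balls do. In these norms the entire gain of Voronoi cells comes from their non-convexity. Second, for every $p$ we identify a radius $\rho_p$ above which, for large $d$, each sample needs $\Omega(d)$ convex sets, even when the data lie on curves. The number becomes exponential if each perturbation ball must fit in one set (for $p=\infty$ we prove this when $\epsilon>r/3$). Third, we introduce \emph{tangent cells}, polyhedra obtained by linearizing the Voronoi constraints, and prove that they attain every radius below $\rho_p$. Fourth, for $1<p<\infty$ we find the exact range of $\delta$ in which tangent cells match Voronoi cells. This range is never empty, and it is all of $(0,2r)$ only for $p=2$.

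\section{Related Work}
\subsection{Adversarial Examples}
Our setting is due to \citet{Khoury18,Khoury19}. They compare two particular constraints, balls and Voronoi cells, and prove a gap between them on a Euclidean example. We optimize over all convex constraints. We know of no earlier bound of this kind.

Several other regions have been proposed in place of a fixed ball. Some are convex, such as balls with adaptive radii \citep{Ding20} and the convex hull of an $\ell_1$-ball and an $\ell_\infty$-ball \citep{Croce20}. Our lower bounds apply to constraints of these shapes. Others are built from Voronoi cells. \citet{Kim20} intersect the cell with a ball, and \citet{Bhattacharjee21} prove that certain non-parametric classifiers become robust on Voronoi-like regions in the large sample limit.

\citet{Voracek22} show that the smallest adversarial perturbation of a nearest prototype classifier on $[0,1]^d$, measured in the classifier's own norm, is computable in polynomial time for $p=2$ and NP-hard to compute for $p\in\{1,\infty\}$. This is a further reason to look for convex substitutes. \citet{Ashlagi26} find a margin threshold in metric spaces above which the triangle inequality gives learnability and below which learning can fail. Theorem~\ref{thm:five} is similar in spirit, since it says that a bound given by the triangle inequality is optimal.

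\subsection{Convex Geometry}
It is classical that the bisectors of a norm are all hyperplanes only when the norm is Euclidean \citep{Day47}. That fact does not settle our question. A constraint only has to capture the part of a Voronoi cell near the data, and for $1<p<\infty$ a polyhedron often can.

Our lower bounds borrow two standard ideas. The linear bound rounds a vertex of a polytope, as in the Shapley--Folkman lemma \citep{Starr69} and in \citet{Beck81}. The exponential bound for finite $p$ uses the fact that a large subset of a product space has its barycenter near the mean, as in the level-one inequality of \citet{Talagrand96}. We prove the versions that we need.

\section{The Geometry of Sampling}
Fix $1\le p\le\infty$. We write $\|\cdot\|$ for the $\ell_p$ norm on $\R^d$ and $B(x,s)$ for a closed ball. The data manifold $\M$ is a finite union of \emph{class manifolds} $\M_i$. These are compact smooth $k$-dimensional manifolds, $1\le k<d$, which need not be connected. The \emph{tube} $\M_i^\epsilon$ is the union of the balls $B(a,\epsilon)$ over $a\in\M_i$. A classifier is robust at radius $\epsilon$ if it outputs $i$ on $\M_i^\epsilon$ for every $i$.

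Throughout the paper $r>0$, $0<\delta<2r$ and $0<\epsilon<r$. We call $\M$ \emph{consistent} with a finite labeled training set $X$ if
\begin{itemize}
\item each sample with label $i$ lies on $\M_i$;
\item distinct class manifolds are at distance at least $2r$;
\item $X$ is a $\delta$-cover, that is, each point of $\M$ is within $\delta$ of a sample.
\end{itemize}
Since $\delta<2r$, the sample in the last condition has the same class as the point. We only consider training sets that have a consistent manifold.

\citet{Khoury19} express separation through the reach of the \emph{decision axis}, the set of points with nearest neighbors on two classes. This reach is half the least distance between two classes. Indeed, a point of the axis at distance $s$ from $\M$ exhibits two classes within $2s$, and the midpoint of a closest pair lies on the axis. Their Theorem~2 therefore says the following for every consistent $\M$. A classifier that is correct on the balls of radius $r$ about the samples is robust at every radius below $r-\delta$. The nearest neighbor classifier is robust at every radius below $r-\delta/2$.

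\section{Limitations of Convex Constraints}
Following \citet{Khoury19}, we credit adversarial training with correctness on its constraint sets and nowhere else. Sets with different labels must then not overlap, and the sets of each label must cover the corresponding tube.

\begin{defin}[Convex Constraints]
A \emph{convex system} is a finite family of labeled closed convex sets with non-empty interiors, in which sets with different labels have disjoint interiors.
It is \emph{$\epsilon$-robust} for $X$ if, for every consistent $\M$ and every $i$, the sets with label $i$ cover $\M_i^\epsilon$.
It is \emph{$\epsilon$-certifying} for $X$ if, moreover, each ball $B(a,\epsilon)$ with $a\in\M_i$ lies in a single set with label $i$.
\end{defin}

The system may depend on $X$, $p$, $r$, $\delta$, $\epsilon$ and $k$. Ordinary adversarial training uses $|X|$ sets, but we also allow the adversary to search several sets for each sample. In a certifying system, robustness at a point is witnessed by one containment. For $p\in\{1,\infty\}$, the guarantee $r-\delta$ cannot be improved with one set per sample.

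\begin{theorem}\label{thm:five}
Let $p\in\{1,\infty\}$, $d\ge5$ and $\epsilon>r-\delta$. There is a training set of two points for which no convex system of two sets is $\epsilon$-robust.
\end{theorem}

The reason is that the learner does not know in which direction the manifold leaves a sample. Each possible location of the manifold is far from the other sample. A convex set must also contain the average of these locations, and the average can be as close to the other sample as the triangle inequality allows.

For general $p$, the extent of this effect is a one-dimensional problem. Define the \emph{convex radius}
\begin{equation}\label{eq:rho}
\rho_p=\inf\Big\{\tfrac D2-\E Z\ :\ D\ge2r,\quad \|Z\|_p\le\delta,\quad \|D-Z\|_p\ge2r\Big\}.
\end{equation}
Here $D$ is a number, $Z$ is a real random variable with finitely many values, and $\|Z\|_p$ is its $L_p$ norm. One should picture two samples at distance $D$ along the main diagonal, and $Z$ as a random coordinate of a manifold point near the first. Theorem~\ref{thm:value} will show that $r-\delta\le\rho_p\le r-\delta/2$, and that $\rho_1=\rho_\infty=r-\delta$. Our main lower bound says that above $\rho_p$, no bounded number of convex sets per sample suffices.

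\begin{theorem}\label{thm:lower}
Let $1\le p\le\infty$ and $\epsilon>\rho_p$. There are $c>0$ and $d_0$, depending only on $p$, $\delta/r$ and $\epsilon/r$, such that the following hold for all $d\ge d_0$ and $1\le k<d$.
\begin{enumerate}
\item For every $N\ge1$ there is a two-class training set $X$ of $4N$ points for which every $\epsilon$-robust convex system has at least $cd\,|X|$ sets.
\item Suppose that $p<\infty$, or that $p=\infty$ and $\epsilon>r/3$. There is a two-class training set $X$ for which every $\epsilon$-certifying convex system has at least $2^{cd}\,|X|$ sets.
\end{enumerate}
\end{theorem}

The theorem applies with $k=1$, so the cost is present for curves and grows with their codimension. The next result shows that the exponent in the second part has the right order, and that no learner improves on the Voronoi guarantee.

\begin{theorem}\label{thm:limit}
If $s=r-\delta/2-\epsilon$ is positive, then every training set $X$ has an $\epsilon$-certifying convex system with at most $(1+2\delta/s)^d\,|X|$ sets. If $s$ is negative, then there is a training set of two points for which no classifier is robust at radius $\epsilon$ on every consistent manifold.
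\end{theorem}

\section{Adversarial Training with Tangent Constraints}
We now give a constraint that attains the convex radius. For $u\ne0$, let $J(u)$ be a vector of dual norm one with $\langle J(u),u\rangle=\|u\|$, chosen so that $J(-u)=-J(u)$. For $p<\infty$ we take
\[
J(u)_i=\operatorname{sign}(u_i)\,|u_i|^{p-1}/\|u\|^{p-1},
\]
with $J(u)_i=0$ when $u_i=0$. For $p=\infty$ we take $J(u)=\operatorname{sign}(u_i)e_i$, where $i$ is the first index that maximizes $|u_i|$. The \emph{tangent cell} of a sample $x$ is
\begin{equation}\label{eq:cell}
T_x=\Big\{q\in\R^d:\ \langle J(y-x),q-x\rangle\le\tfrac12\|y-x\|\ \text{ for every $y\in X$ with a different label}\Big\}.
\end{equation}

For $1<p<\infty$, each inequality replaces the bisector of $x$ and $y$ by its tangent hyperplane at the midpoint. For $p=2$ these are the Voronoi constraints from the other classes, and for $p=\infty$ the cell is a possibly unbounded box. Since $T_x$ is a polyhedron, Euclidean projection onto it is a quadratic program for every $p$. Like a Voronoi cell, it is defined without reference to $r$, $\delta$ or $\epsilon$. We do not claim that the tangent cells cover $\R^d$.

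\begin{theorem}\label{thm:tangent}
Let $1\le p\le\infty$ and $\epsilon<\rho_p$. For every training set, in any dimension and with any number of classes, the tangent cells form an $\epsilon$-certifying convex system.
\end{theorem}

By Theorem~\ref{thm:lower}, tangent cells are optimal in high dimension among all systems with $o(d)$ convex sets per sample. Table~\ref{tab} collects the bounds.

\begin{table}[h]
\centering
\begin{tabular}{l|cc}
radius & robust systems & certifying systems\\\hline
$\epsilon<\rho_p$ & one suffices & one suffices\\
$\rho_p<\epsilon<r-\delta/2$ & between $\Omega(d)$ and $2^{O(d)}$ & $2^{\Theta(d)}$\\
$\epsilon>r-\delta/2$ & impossible & impossible
\end{tabular}
\caption{Convex sets needed per sample in the worst case, as $d\to\infty$ with $p,r,\delta,\epsilon$ fixed. For $p=\infty$ the exponential lower bound assumes $\epsilon>r/3$.}
\label{tab}
\end{table}

It remains to compare $\rho_p$ with the guarantees for balls and for Voronoi cells. For $1<p<\infty$ put $h(t)=|1+t|^p-1-pt$, and let $\kappa_p$ be the largest $\kappa\in[0,1]$ such that
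\begin{equation}\label{eq:kappa}
h(-\kappa t)\le\kappa\,h(t)\qquad\text{for all }t\in\R.
\end{equation}

\begin{theorem}\label{thm:value}
For every $p$ we have $r-\delta\le\rho_p\le r-\delta/2$. Furthermore:
\begin{enumerate}
\item $\rho_p=r-\delta$ if and only if $p\in\{1,\infty\}$.
\item For $1<p<\infty$, $\rho_p=r-\delta/2$ if and only if $\delta\le2\kappa_p r$.
\item $\kappa_2=1$, and $0<\kappa_p<1$ for every other $p\in(1,\infty)$. Also
\[
\kappa_p\le\min\Big\{\tfrac1{p-1},\ 3\big(\tfrac34\big)^{1/(p-1)}\Big\},
\]
so $\kappa_p\to0$ as $p\to1$ and as $p\to\infty$.
\end{enumerate}
\end{theorem}

Thus, for $1<p<\infty$ and $\epsilon\ge(1-\kappa_p)r$, tangent cells work under the full Voronoi sampling condition $\delta<2(r-\epsilon)$. For example, when $p=4$, condition~(\ref{eq:kappa}) with $0<\kappa<1$ says that the quadratic $(1-\kappa^3)t^2+4(1+\kappa^2)t+6(1-\kappa)$ is non-negative. This means $2(1+\kappa^2)^2\le3(1-\kappa)(1-\kappa^3)$, and gives $\kappa_4\approx0.242$.

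\section{Conclusions}
Under the hypotheses of separation and covering alone, the norm decides whether Voronoi constraints have a convex substitute. In $\ell_1$ and $\ell_\infty$, balls already give the best worst-case guarantee available from one convex set per sample. For $1<p<\infty$, tangent cells give the best such guarantee in high dimension, and on dense enough samples they lose nothing. Our results do not rule out better convex constraints under curvature bounds or for a particular dataset, and we have not tested tangent cells experimentally. We leave open whether the exponential lower bound extends to all robust systems, and to $\epsilon\le r/3$ when $p=\infty$.

\begin{thebibliography}{99}
\bibitem[Ashlagi et~al.(2026)]{Ashlagi26} Y.~Ashlagi, R.~Livni, S.~Moran and T.~Waknine. Margin in abstract spaces. arXiv:2603.07221, 2026.
\bibitem[Beck and Fiala(1981)]{Beck81} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Applied Mathematics}, 3, 1981.
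\bibitem[Bhattacharjee and Chaudhuri(2021)]{Bhattacharjee21} R.~Bhattacharjee and K.~Chaudhuri. Consistent non-parametric methods for maximizing robustness. In \emph{NeurIPS}, 2021.
\bibitem[Clarkson(1936)]{Clarkson36} J.~A. Clarkson. Uniformly convex spaces. \emph{Transactions of the AMS}, 40, 1936.
\bibitem[Croce and Hein(2020)]{Croce20} F.~Croce and M.~Hein. Provable robustness against all adversarial $l_p$-perturbations for $p\ge1$. In \emph{ICLR}, 2020.
\bibitem[Day(1947)]{Day47} M.~M. Day. Some characterizations of inner-product spaces. \emph{Transactions of the AMS}, 62, 1947.
\bibitem[Ding et~al.(2020)]{Ding20} G.~W. Ding, Y.~Sharma, K.~Y.~C. Lui and R.~Huang. MMA training: Direct input space margin maximization through adversarial training. In \emph{ICLR}, 2020.
\bibitem[Goodfellow et~al.(2015)]{Goodfellow15} I.~Goodfellow, J.~Shlens and C.~Szegedy. Explaining and harnessing adversarial examples. In \emph{ICLR}, 2015.
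\bibitem[Hoeffding(1963)]{Hoeffding63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 1963.
\bibitem[Khoury and Hadfield-Menell(2018)]{Khoury18} M.~Khoury and D.~Hadfield-Menell. On the geometry of adversarial examples. arXiv:1811.00525, 2018.
\bibitem[Khoury and Hadfield-Menell(2019)]{Khoury19} M.~Khoury and D.~Hadfield-Menell. Adversarial training with Voronoi constraints. arXiv:1905.01019, 2019.
\bibitem[Kim et~al.(2020)]{Kim20} H.~Kim, P.~Parviainen and K.~Malde. Measuring adversarial robustness using a Voronoi-epsilon adversary. arXiv:2005.02540, 2020.
\bibitem[Madry et~al.(2018)]{Madry18} A.~Madry, A.~Makelov, L.~Schmidt, D.~Tsipras and A.~Vladu. Towards deep learning models resistant to adversarial attacks. In \emph{ICLR}, 2018.
\bibitem[Starr(1969)]{Starr69} R.~M. Starr. Quasi-equilibria in markets with non-convex preferences. \emph{Econometrica}, 37, 1969.
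\bibitem[Talagrand(1996)]{Talagrand96} M.~Talagrand. How much are increasing sets positively correlated? \emph{Combinatorica}, 16, 1996.
\bibitem[Vor\'a\v{c}ek and Hein(2022)]{Voracek22} V.~Vor\'a\v{c}ek and M.~Hein. Provably adversarially robust nearest prototype classifiers. In \emph{ICML}, 2022.
\end{thebibliography}

\appendix
\section{Omitted Proofs}
We rescale so that $2r=1$. Thus $0<\delta<1$ and $0<\epsilon<1/2$. We write $\one$ for the all-ones vector. Two sets of a convex system with different labels meet in a convex set with empty interior, so their intersection has measure zero. All the lower bounds use the following observation.

\begin{lemma}\label{lem:realize}
Suppose that samples of $X$ with different labels are at distance greater than $1$. Let $a$ be at distance less than $\delta$ from a sample with label $i$, and at distance greater than $1$ from all samples with other labels. Then $a\in\M_i$ for some consistent $\M$.
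\end{lemma}
\begin{proof}
Give $a$ the label $i$. Through each point of $X\cup\{a\}$ pass a small $k$-sphere with that point's label. All the inequalities are strict, so sufficiently small spheres are disjoint and form a consistent manifold.
\end{proof}

\subsection{Proof of Theorem \ref{thm:five}}
\begin{proof}
Choose $\lambda$ with $1/2-\epsilon<\lambda<\min\{\delta,1/2\}$. We work in the first five coordinates. For $j=2,\dots,5$ define
\begin{align*}
p=\infty:&\qquad y=(1,\ 1-\lambda,\ 1-\lambda,\ 1-\lambda,\ 1-\lambda), & a_j&=\lambda\one-2\lambda e_j,\\
p=1:&\qquad y=(1-2\lambda,\ \lambda/2,\ \lambda/2,\ \lambda/2,\ \lambda/2), & a_j&=\lambda e_j.
\end{align*}
In both cases $\|y\|=\|y-a_j\|=1$ and $\|a_j\|=\lambda$. Let $\bar a$ be the average of the four points $a_j$. Then $y-2\bar a$ equals $(1-2\lambda)\one$ in the first case and $(1-2\lambda)e_1$ in the second. Its norm is $1-2\lambda<2\epsilon$. Dilate all these points by a factor slightly greater than $1$, so that
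\[
\|y\|>1,\qquad\|y-a_j\|>1,\qquad\|a_j\|<\delta,\qquad\|y-2\bar a\|<2\epsilon.
\]

Give $0$ the label $1$ and $y$ the label $2$. A robust system of two sets has one set $P$ with label $1$ and one set $Q$ with label $2$. By Lemma~\ref{lem:realize}, $P$ contains every $B(a_j,\epsilon)$ and $Q$ contains every $B(y-a_j,\epsilon)$. By convexity, $P\supset B(\bar a,\epsilon)$ and $Q\supset B(y-\bar a,\epsilon)$. The interiors of these balls meet, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
For $p<\infty$ we rescale the coordinates in this subsection, so that $\|v\|^p=\frac1d\sum_i|v_i|^p$. Then $\|\one\|=1$ for every $p$. We first choose a strictly feasible pair in (\ref{eq:rho}).

\begin{lemma}\label{lem:witness}
If $\epsilon>\rho_p$, there are $D>1$ and a finitely valued $Z$ with
\[
\|Z\|_p<\delta,\qquad\|D-Z\|_p>1,\qquad0\le D/2-\E Z<\epsilon.
\]
For $p=\infty$, $Z$ can be chosen to take exactly two values, $0$ and some $\lambda>0$.
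\end{lemma}
\begin{proof}
Let $p<\infty$, and take a feasible pair with $D/2-\E Z<\epsilon$. The convex function $t\mapsto\|t-Z\|_p$ is less than $1$ at $0$ and at least $1$ at $D$, so it exceeds $1$ for $t>D$. Increasing $D$ slightly, and then scaling $Z$ down slightly, makes all three constraints strict. If now $\E Z>D/2$, replace $Z$ by its mixture with the constant $0$ that has mean $D/2$. This keeps the strict constraints, since they are linear in the law of $Z$ and the constant $0$ satisfies them.

Let $p=\infty$. Clearly $\rho_\infty\ge1/2-\delta$, so we can choose $\lambda$ with $1/2-\epsilon<\lambda<\min\{\delta,1/2\}$. Take $D$ slightly above $1$, and let $Z$ be $0$ with a small positive probability and $\lambda$ otherwise.
\end{proof}

Fix such a pair, independently of $d$. Let $\zeta_1,\dots,\zeta_s$ be the values of $Z$, and set
\[
b=\max_j|\zeta_j|,\qquad\mu=\E Z,\qquad\gamma=\tfrac12\big(\epsilon-D/2+\mu\big)>0,\qquad y=D\one.
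\]
Define
\[
A=\{a:\|a\|<\delta,\ \|y-a\|>1\},\qquad U_1=A+B(0,\epsilon),\qquad U_2=y-U_1.
\]
If $0$ has label $1$ and $y$ has label $2$, then by Lemma~\ref{lem:realize} a robust system for $\{0,y\}$ covers $U_i$ by sets with label $i$. The next lemma says that both regions surround every point near the midpoint $y/2$.

\begin{lemma}\label{lem:flat}
There is $c_1>0$ such that the following holds for all large $d$. If $o\in B(y/2,\gamma)$, then every affine subspace through $o$ of codimension at most $c_1d$ meets both $U_1$ and $U_2$.
\end{lemma}
\begin{proof}
By the symmetry $q\mapsto y-q$, it suffices to treat $U_1$. Write the subspace as $o+\ker F$, where $F:\R^d\to\R^\ell$ is linear and $\ell\le c_1d$. For a $d\times s$ array $\pi$, define $a(\pi)\in\R^d$ by $a(\pi)_i=\sum_j\pi_{ij}\zeta_j$. Consider the polytope of non-negative arrays with
\[
\sum_j\pi_{ij}=1\ \text{ for all }i,\qquad\frac1d\sum_i\pi_{ij}=\Pr[Z=\zeta_j]\ \text{ for all }j,\qquad F\big(a(\pi)-\mu\one\big)=0.
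\]
It contains the array whose rows all equal the law of $Z$, so it has a vertex $\pi$. There are $d+s+\ell$ equations, so $\pi$ has at most $d+s+\ell$ non-zero entries. Every row has at least one. Hence all but at most $s+\ell$ rows are standard basis vectors.

We claim that, for small $c_1$ and large $d$, some $a\in A$ satisfies $\|a-a(\pi)\|\le\gamma$. For $p<\infty$, obtain $a$ from $a(\pi)$ by replacing the coordinate of each exceptional row by $\zeta_1$. The frequency of $\zeta_j$ among the coordinates of $a$ is within $(s+\ell)/d$ of $\Pr[Z=\zeta_j]$, and
\[
\|a-a(\pi)\|\le2b\big((s+\ell)/d\big)^{1/p}.
\]
When $(s+\ell)/d$ is small, the claim follows from the strict inequalities of Lemma~\ref{lem:witness}. For $p=\infty$, take $a=a(\pi)\in[0,\lambda]^d$. If $(s+\ell)/d<\Pr[Z=0]$, then some non-exceptional row selects the value $0$. So $\|y-a\|=D>1$ and $a\in A$.

The point $q=o+a(\pi)-\mu\one$ lies in the subspace, and
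\[
\|q-a\|\le\|o-y/2\|+(D/2-\mu)+\|a(\pi)-a\|\le\epsilon.
\]
Hence $q\in U_1$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $d$ be large. Suppose that a convex system covers $U_i$ by sets with label $i$, for $i=1,2$. Let $K$ be the number of its sets that have label $1$ and meet $U_1$, or have label $2$ and meet $U_2$.
\begin{enumerate}
\item $K>c_1d$.
\item Let $p<\infty$ and $\bar p=\max\{2,p\}$. Suppose that for each $a\in A$, the ball $B(a,\epsilon)$ lies in one set with label $1$ and $B(y-a,\epsilon)$ lies in one set with label $2$. Then $K\ge\frac12\exp\big((\gamma/b)^{\bar p}d\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We begin with (1). The points covered by both labels have measure zero. So there are $o\in B(y/2,\gamma)$ and $i\in\{1,2\}$ such that $o$ lies in no set with label $i$. For each set with label $i$ that meets $U_i$, choose a hyperplane through $o$ that misses it. This is possible because the set is closed and convex. The intersection of these hyperplanes has codimension at most $K$ and misses $U_i$. By Lemma~\ref{lem:flat}, $K>c_1d$.

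For (2), let $z\in\R^d$ have independent coordinates distributed as $Z$. By the law of large numbers, $\Pr[z\in A]\ge1/2$ for large $d$. So for some set $P$ with label $1$, the event $S=\{B(z,\epsilon)\subset P\}$ has probability at least $1/(2K)$. Write $\E[z\mid S]=\mu\one+v$. By convexity, $P\supset B(\mu\one+v,\epsilon)$.

Let $|v|^2=\sum_iv_i^2$. Since $|Z|\le b$, we have $\E e^{t(Z-\mu)}\le e^{t^2b^2/2}$ for all $t$ \citep{Hoeffding63}. With Jensen's inequality this gives
\[
e^{|v|^2/b^2}\le\E\big[e^{\langle v,z-\mu\one\rangle/b^2}\mid S\big]\le2K\,e^{|v|^2/(2b^2)}.
\]
Thus $|v|^2\le2b^2\ln(2K)$. For $p\le2$ we have $\|v\|^2\le|v|^2/d$. For $p>2$ we have $\|v\|^p\le(2b)^{p-2}|v|^2/d$, because $|v_i|\le2b$. In both cases
\[
\|v\|\le2b\big(\ln(2K)/d\big)^{1/\bar p}.
\]
In the same way, some set with label $2$ contains $B(y-\mu\one-v',\epsilon)$, where $v'$ obeys the same bound. The two balls have disjoint interiors, so $2\epsilon\le D-2\mu+\|v\|+\|v'\|$. This says that $4\gamma\le\|v\|+\|v'\|$, and the bound on $K$ follows.
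\end{proof}

\begin{proof}[Proof of part 1, and of part 2 for $p<\infty$]
We place $N$ copies of the pair $\{0,y\}$ along a line, with extra samples that prevent a set from serving two copies. Let $w$ be a vector of norm $D+3$. For $n=1,\dots,N$, take the samples
\[
3nw\ \text{ and }\ y+(3n+2)w\ \text{ with label }1,\qquad y+3nw\ \text{ and }\ (3n+1)w\ \text{ with label }2.
\]
Apart from the pairs $\{3nw,y+3nw\}$, any two samples are at distance at least $3$. By Lemma~\ref{lem:realize}, a robust system covers $U_i+3nw$ by sets with label $i$, and a certifying system satisfies the hypothesis of Lemma~\ref{lem:count}(2) at each copy. Let $O$ be the open ball of radius $\delta+\epsilon$ about the origin. Again by Lemma~\ref{lem:realize}, label $2$ covers $O+(3n+1)w$ and label $1$ covers $O+y+(3n+2)w$.

Suppose that a set $P$ with label $1$ meets both $U_1+3nw$ and $U_1+3n'w$, where $n<n'$. Since $U_1\subset O$ and $O$ is convex, $P$ meets $O+(3n+1)w$. As $P$ is the closure of its interior, this intersection has positive measure. That is impossible, because it is covered by label $2$. The same argument applies to a set with label $2$, since $U_2\subset O+y$.

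So the sets counted in Lemma~\ref{lem:count} are distinct for different copies. The system therefore has at least $N=|X|/4$ times the number of sets given by that lemma, which proves both bounds.
\end{proof}

For $p=\infty$, a set of options of small probability is no longer needed to move the barycenter far from the mean: fixing one coordinate does so. We therefore give each sample many neighbors in the other class.

\begin{proof}[Proof of part 2 for $p=\infty$]
Here $\epsilon>1/6$ and $\epsilon>1/2-\delta$, so we can choose $\lambda$ with
\[
1/2-\epsilon<\lambda<\min\{\delta,\ 1/2,\ 2\epsilon\}.
\]
Choose $D>1$ and a positive integer $L$ with $D-2\lambda+2\lambda/L<2\epsilon$. Put $t=16L$ and $m=\lfloor d/t\rfloor$. We use $m$ blocks of $t$ coordinates, and set any remaining coordinates to zero.

For $\sigma\in\{0,1\}^m$, let $x_\sigma$ be the sample whose $j$th block is $\sigma_jD\one$. Label it by the parity of $\sum_j\sigma_j$. For $I\in\{1,\dots,t\}^m$, let $a(\sigma,I)$ be the point whose $j$th block is
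\[
\lambda(\one-e_{I_j})\ \text{ if }\sigma_j=0,\qquad D\one-\lambda(\one-e_{I_j})\ \text{ if }\sigma_j=1.
\]
Its distance to $x_\sigma$ is $\lambda<\delta$. Its distance to any other $x_\tau$ is at least $D>1$, as coordinate $I_j$ of a block with $\sigma_j\ne\tau_j$ shows. So Lemma~\ref{lem:realize} applies to it.

Suppose that a certifying system has fewer than $4^m$ sets. For each $\sigma$, some set $P_\sigma$ with the label of $x_\sigma$ contains $B(a(\sigma,I),\epsilon)$ for all $I$ in a family $S_\sigma$ of size greater than $t^m4^{-m}$. Call $j$ \emph{free at $\sigma$} if $I_j$ takes at least $L$ values on $S_\sigma$. More than $m/2$ indices are free at $\sigma$, since otherwise $|S_\sigma|\le t^m(L/t)^{m/2}=t^m4^{-m}$. The cube $\{0,1\}^m$ has $2^m m/2$ edges. Hence some edge $\{\sigma,\tau\}$ has a direction $j$ that is free at both ends.

Let $\bar a_\sigma$ be the average of $L$ points $a(\sigma,I)$ with $I\in S_\sigma$ and distinct values of $I_j$. Define $\bar a_\tau$ likewise. In block $j$, corresponding coordinates of the two averages differ by an amount between $D-2\lambda>0$ and $D-2\lambda+2\lambda/L<2\epsilon$. In any other block, they both lie in $[0,\lambda]$ or both lie in $[D-\lambda,D]$, so they differ by at most $\lambda<2\epsilon$. Thus $\|\bar a_\sigma-\bar a_\tau\|<2\epsilon$.

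By convexity, $P_\sigma\supset B(\bar a_\sigma,\epsilon)$ and $P_\tau\supset B(\bar a_\tau,\epsilon)$. These sets have different labels and their interiors meet, a contradiction. So the system has at least $4^m=2^{\lfloor d/t\rfloor}|X|$ sets.
\end{proof}

\subsection{Proof of Theorem \ref{thm:limit}}
\begin{proof}
Let $s>0$. For a sample $x$, let $R_x$ be the set of points of $B(x,\delta)$ at distance at least $1$ from all samples with other labels. Every point of a consistent $\M_i$ lies in $R_x$ for some $x$ with label $i$. Choose a maximal subset of $R_x$ with pairwise distances greater than $s$. By comparing volumes, it has at most $(1+2\delta/s)^d$ points. About each chosen point place a ball of radius $\epsilon+s=(1-\delta)/2$ with the label of $x$.

By maximality, each $B(a,\epsilon)$ with $a\in R_x$ lies in one of these balls. If $x$ and $y$ have different labels, $a\in R_x$ and $a'\in R_y$, then $\|a-a'\|\ge\|a-y\|-\delta\ge1-\delta$. So balls with different labels have disjoint interiors.

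Now let $s<0$, so that $1-\delta<2\epsilon$. Choose $0<\lambda<\delta$ and $\eta>0$ with $1-\lambda+\eta<2\epsilon$. Give $0$ the label $1$ and $y=(1+\lambda+\eta)e_1$ the label $2$. By Lemma~\ref{lem:realize}, one consistent manifold has $\lambda e_1$ in class $1$, and another has $y-\lambda e_1$ in class $2$. Both points are within $\epsilon$ of $y/2$. Whichever label a classifier gives to $y/2$, it fails on one of the two manifolds.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tangent}}
\begin{proof}
Each $T_x$ contains $x$ in its interior. If $x$ and $y$ have different labels, then since $J$ is odd, $T_x$ and $T_y$ lie on opposite sides of the hyperplane $\langle J(y-x),q-x\rangle=\|y-x\|/2$. So the cells form a convex system. We claim that
\begin{equation}\label{eq:claim}
\|u\|\ge1,\quad\|w\|\le\delta,\quad\|u-w\|\ge1\qquad\Longrightarrow\qquad\langle J(u),w\rangle\le\|u\|/2-\rho_p.
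\end{equation}
For $p\in\{1,\infty\}$ this follows from $\langle J(u),w\rangle\le\delta$ and $\rho_p=1/2-\delta$. The latter is Theorem~\ref{thm:value}(1), whose proof does not use the present theorem.

Let $1<p<\infty$, and suppose first that no coordinate of $u$ is zero. Put $D=\|u\|$. Choose an index $i$ with probability $|u_i|^p/D^p$, and let $Z=Dw_i/u_i$. Then
\[
\|Z\|_p=\|w\|,\qquad\|D-Z\|_p=\|u-w\|,\qquad\E Z=\langle J(u),w\rangle.
\]
So $(D,Z)$ is feasible in (\ref{eq:rho}), which gives (\ref{eq:claim}). In general, replace each zero coordinate $u_i$ by a small non-zero number whose product with $w_i$ is at most $0$. This increases both $\|u\|$ and $\|u-w\|$, and (\ref{eq:claim}) follows by the continuity of $J$.

Now let $a\in\M_i$ for a consistent $\M$, and let $x$ be a sample with label $i$ within $\delta$ of $a$. For any sample $y$ with another label, (\ref{eq:claim}) applies to $u=y-x$ and $w=a-x$. Hence every $q\in B(a,\epsilon)$ satisfies
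\[
\langle J(u),q-x\rangle\le\|u\|/2-\rho_p+\epsilon<\|u\|/2.
\]
So $B(a,\epsilon)$ lies in the interior of $T_x$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:value}}
\begin{proof}
Every feasible pair has $D\ge1$ and $\E Z\le\delta$, so $\rho_p\ge1/2-\delta$. The pair $D=1+\delta$, $Z\equiv\delta$ gives $\rho_p\le(1-\delta)/2$.

\medskip\noindent\emph{Part 1.} Take $D=1$. For $p=1$, let $Z=2$ with probability $\delta/2$ and $Z=0$ otherwise. Then $|1-Z|=1$ and $\|Z\|_1=\E Z=\delta$. For $p=\infty$, let $Z=0$ with probability $\theta>0$ and $Z=\delta$ otherwise, and let $\theta\to0$. In both cases we get $\rho_p=1/2-\delta$.

Suppose that $\rho_p=1/2-\delta$ with $1<p<\infty$. Then there are feasible pairs with $D_n\to1$ and $\E Z_n\to\delta$. Both $Z_n$ and the constant $\delta$ have norm at most $\delta$, and their average has norm at least $(\E Z_n+\delta)/2\to\delta$. Since $L_p$ is uniformly convex \citep{Clarkson36}, $\|Z_n-\delta\|_p\to0$. Hence $\|D_n-Z_n\|_p\to1-\delta<1$, contradicting feasibility.

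\medskip\noindent\emph{Part 2.} The function $h$ is convex and $h(0)=0$, so $h(-\kappa t)/\kappa$ is non-decreasing in $\kappa>0$. Therefore (\ref{eq:kappa}) holds with $\kappa=\delta$ if and only if $\delta\le\kappa_p$.

Suppose that it holds, and let $(D,Z)$ be feasible. Put $\beta=D/(1+\delta)$ and $W=Z/(\delta\beta)-1$, so that
\[
Z=\delta\beta(1+W),\qquad D-Z=\beta(1-\delta W).
\]
Feasibility gives $\E|1+W|^p\le\beta^{-p}\le\E|1-\delta W|^p$. Hence
\[
\beta^{-p}-1+p\delta\,\E W\ \le\ \E h(-\delta W)\ \le\ \delta\,\E h(W)\ \le\ \delta\big(\beta^{-p}-1-p\,\E W\big).
\]
This rearranges to $2p\delta\,\E W\le(1-\delta)(1-\beta^{-p})$. It follows that
\[
D-2\E Z=(1-\delta)\beta-2\delta\beta\,\E W\ \ge\ (1-\delta)\Big(\frac{p-1}p\,\beta+\frac1p\,\beta^{1-p}\Big)\ \ge\ 1-\delta,
\]
where the last step is the weighted arithmetic--geometric mean inequality. So $\rho_p=(1-\delta)/2$.

Suppose instead that there are $t$ and $\eta$ with $\delta h(t)<\eta<h(-\delta t)$. For small $\theta>0$, let $W=t$ with probability $\theta$ and $W=-\theta t/(1-\theta)$ otherwise. Then $\E W=0$. Since $h(x)=O(x^2)$ near $0$,
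\[
\E|1+W|^p=1+\E h(W)=1+\theta h(t)+O(\theta^2).
\]
Define
\[
\alpha=\frac{\delta}{\|1+W\|_p}=\delta-\frac{\theta\delta h(t)}p+O(\theta^2),\qquad\beta=1-\frac{\theta\eta}p,\qquad Z=\alpha(1+W),\qquad D=\alpha+\beta.
\]
Then $\|Z\|_p=\delta$. For small $\theta$ we have $D>1$ and
\[
\|D-Z\|_p^p=\beta^p\big(1+\E h(-\alpha W/\beta)\big)=1+\theta\big(h(-\delta t)-\eta\big)+o(\theta)>1.
\]
So the pair is feasible, while
\[
D-2\E Z=\beta-\alpha=1-\delta-\frac\theta p\big(\eta-\delta h(t)\big)+O(\theta^2)<1-\delta.
\]
Thus $\rho_p<(1-\delta)/2$.

\medskip\noindent\emph{Part 3.} Condition (\ref{eq:kappa}) holds with $\kappa=1$ exactly when $h$ is even. This is so for $p=2$, where $h(t)=t^2$. It fails otherwise, since $h'''(0)=p(p-1)(p-2)$.

To see that $\kappa_p>0$, let $g(t)=t^2$ for $|t|\le1$ and $g(t)=|t|^p$ for $|t|\ge1$. The ratio $h/g$ is continuous and positive away from $0$, and has finite positive limits at $0$ and $\pm\infty$. So it lies between two positive constants. With $\nu=\min\{2,p\}>1$, the ratio $g(t)/|t|^\nu$ is non-decreasing in $|t|$. Hence $h(-\kappa t)\le C_p\,\kappa^\nu h(t)$ for all $t$ and all $\kappa\in(0,1]$, where $C_p$ depends only on $p$. This gives (\ref{eq:kappa}) for small $\kappa$.

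Finally let $\kappa=\kappa_p$, and note that $h(-2)=2p$. For $p\ge2$, taking $t=-2$ in (\ref{eq:kappa}) gives $2p(p-1)\kappa^2\le h(2\kappa)\le2p\kappa$. So $\kappa\le1/(p-1)$, a bound that is trivial for $p<2$. For any $p$, taking $t=2/\kappa$ gives
\[
4\le4p\le\kappa(1+2/\kappa)^p\le3\,(3/\kappa)^{p-1},
\]
so $\kappa\le3(3/4)^{1/(p-1)}$.
\end{proof}

\end{document}
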